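\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\QED}{\hfill\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\HQ}{\widehat{\mathsf{H}}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\allowdisplaybreaks

\title{The Limits of Interference Diversity:\\ Optimality of 4/3, Exact Regions, and a Kakeya Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In his study of topological interference management, Jafar showed that a two-antenna macrocell whose two users hear different femtocells achieves $4/3$ degrees of freedom (DoF) with no channel state information at the transmitters (CSIT), while each femtocell keeps its one DoF. He left open whether $4/3$ is optimal. We prove that it is, for generic constant channels and arbitrary, possibly nonlinear, codes. We then consider $K$ macrocell users, each hearing its own femtocell, where no femtocell user has more antennas than its base station or than the corresponding macrocell user. A scheme based on scheduling and repetition achieves an explicit polytope. This polytope is the entire DoF region whenever the macrocell users have equally many antennas and so do the femtocell base stations. For the corresponding wired networks it is the normalized capacity region in the limit of large prime fields, with no symmetry assumption. For wireless networks without symmetry we identify the obstruction exactly. Remove one transmit antenna from one femtocell in Jafar's example. Then the claim that the macrocell is limited to one DoF is equivalent to the optimality of the polytope for all the networks above, and also to a dimension-free entropic Kakeya inequality. These equivalent claims are not decided here. They follow from the arithmetic Kakeya conjecture, and they imply the Kakeya conjecture for Minkowski dimension in every dimension.
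\end{abstract}

\section{Introduction}
Topological interference management asks how much can be communicated when the transmitters know which links are present and nothing about their coefficients. When all nodes have equally many antennas, Jafar \cite{TIM} showed that index coding supplies both outer bounds and linear solutions. When the antenna numbers differ, that correspondence is lost. A new source of gain appears, called \emph{interference diversity}, and no tight outer bound was found in \cite{TIM} even for its first example. This work determines how large the gain can be.

\subsection{Example}
The example is from \cite{TIM} and its preliminary version \cite{Elements}. A macrocell base station $A$ serves users $a_1,a_2$. User $a_k$ also hears a femtocell base station $B_k$, which serves a user $b_k$ located where $A$ cannot be heard. The users $b_1,b_2$ have one antenna each, and every other node has two. Each femtocell must achieve one DoF.

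If each $a_k$ spends an antenna on nulling its femtocell, one expects a broadcast channel with single-antenna users and no CSIT, which has one DoF. Jafar observed that the femtocells can switch antennas in different patterns. This makes the two effective channels vary differently, and blind interference alignment \cite{BIA} then gives the macrocell $4/3$ DoF. Both \cite{TIM} and \cite{Elements} state the optimality of $4/3$ as an open problem.

The difficulty is that the effective channels are created by the femtocell codebooks. A converse has to cover codebooks that leave no interference-free subspace at all, such as lattice codes.

\subsection{Contributions}
We show that $4/3$ is optimal, and study the $K$-user version of the network defined in Section \ref{sec:model}. One polytope $\mathcal R$ is achievable for all antenna configurations of that model (Theorem \ref{thm:inner}). It is the DoF region under a symmetry condition on the antenna numbers (Theorem \ref{thm:wireless}). In wired networks over large prime fields it is optimal without that condition (Theorem \ref{thm:wired}). Removing the condition in the wireless case is equivalent to proving an entropic Kakeya inequality, and one network with at most two antennas per node already contains the whole difficulty (Theorems \ref{thm:equiv} and \ref{thm:kakeya}).

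\subsection{Relationship to Prior Work}
The closest exact results concern broadcast channels with reconfigurable antennas. Achievable schemes are due to Gou, Wang and Jafar \cite{GWJ,WGJ}, and Yang, Jeon and Kim \cite{YJK} found the sum DoF of \emph{linear} schemes for general antenna numbers. The case $c=0$ of Corollary \ref{cor:sum} has the same value as their symmetric case. In that model, however, the ways in which a receiver's channel can vary are prescribed, so its converses do not apply to arbitrary femtocell codes.

The two-user MIMO interference channel with isotropic fading and no CSIT is treated in \cite{HJSV,ZG,VV}. From that literature we take the use of statistically equivalent antennas. Comparing several possible copies of one receiver is a device from the compound broadcast channel \cite{WSK}. Our copies differ in a single row of the interference channel and agree in everything else. The aligned images bounds of Davoodi and Jafar \cite{AIS} require fresh channel uncertainty over time, which constant channels lack. Repetition was used for single-antenna topological interference management in \cite{NA}.

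On the Kakeya side we use one theorem of Green and Ruzsa \cite{GR}, which rests on the polynomial method of Dvir \cite{Dvir}. It is stated in Appendix \ref{app:kakeya}, together with the arithmetic Kakeya conjecture of Katz and Tao \cite{KT}. Our passage from Besicovitch sets to entropies adapts Bourgain's slicing argument \cite{Bourgain}.

\section{Problem Statement}\label{sec:model}
An interference diversity network has the following parameters.
\begin{enumerate}
\item The number $M$ of antennas at the macrocell base station $A$.
\item For each $k\in[K]=\{1,\dots,K\}$, the numbers $N_k$, $L_k$ and $n_k$ of antennas at the macrocell user $a_k$, the femtocell base station $B_k$ and the femtocell user $b_k$.
\end{enumerate}
We assume throughout that
\begin{equation}\label{eq:assume}
1\le n_k\le \min(L_k,N_k),
\end{equation}
and we write
\[
m_k=\min(M,N_k),\qquad c_k=(N_k-L_k)^+,\qquad r_k=N_k-n_k .
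\]
Thus $c_k$ receive dimensions of $a_k$ are never reached by $B_k$, and $r_k\ge c_k$ dimensions remain after nulling $n_k$ streams.

\medskip\noindent{\bf Channel:} Over $T$ channel uses, $A$ sends an $M\times T$ array $X$ and $B_k$ sends an $L_k\times T$ array $X_k$. Users $a_k$ and $b_k$ receive, respectively,
\[
Y_k=H_kX+G_kX_k+Z_k,\qquad Y_k'=F_kX_k+Z_k' .
\]
The matrices $H_k,G_k,F_k$ are independent and \emph{generic}, in the sense given below. They are drawn once and stay constant. Each receiver knows its incoming channels, and there is no CSIT.

\medskip\noindent{\bf Messages:} The messages $W_k$ for $a_k$ and $W_k'$ for $b_k$ are independent and uniform. The codeword $X$ is a function of $W_1,\dots,W_K$, and $X_k$ is a function of $W_k'$.

\medskip\noindent{\bf Wireless Networks:} Symbols are complex, and every codeword has energy at most $TP$. The noise entries and the entries of a generic matrix are i.i.d.\ $\mathcal{CN}(0,1)$. We set $\Lambda=\log P$.

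\medskip\noindent{\bf Wired Networks:} Symbols lie in a prime field $\F_p$, and there is no noise. A generic matrix has i.i.d.\ uniform entries. We set $\Lambda=\log p$.

\medskip\noindent{\bf Achievable Tuples:} A nonnegative tuple $(d_k,e_k)_{k\in[K]}$ is achievable if there is a sequence of codes, with $\Lambda\to\infty$ and arbitrary block lengths $T$, such that
\[
\liminf\frac{\HH(W_k)}{T\Lambda}\ge d_k,\qquad \liminf\frac{\HH(W'_k)}{T\Lambda}\ge e_k ,
\]
and the error probability, averaged over messages, noise and channels, tends to zero. The set of achievable tuples is the DoF region $\mathcal D$ in the wireless case, and the normalized large-field capacity region $\mathcal C$ in the wired case. Both are closed, by a diagonal argument. Since a vanishing fraction of channels may be in outage, our outer bounds also cover codes that must work for almost every channel.

\section{Rates and DoF Achievable through Scheduling}
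A \emph{schedule} is a probability distribution $u$ on the pairs $(j,i)$ with $j\in[K]$ and $0\le i\le m_j$. During a fraction $u(j,i)$ of the time, $A$ sends $i$ streams to $a_j$. The \emph{allowance} of femtocell $k$ in such a slot is
\[
\ell_k(j,i)=\begin{cases}\min(L_k,N_k-i),& j=k,\\ \max\{n_k,\min(L_k,N_k-i)\},& j\ne k.\end{cases}
\]
Let $\mathcal R$ be the set of nonnegative tuples for which some schedule satisfies, for all $k$,
\begin{align}
d_k&\le \sum_i i\,u(k,i),\qquad e_k\le n_k,\label{eq:R1}\\
e_k&\le \sum_{j,i}u(j,i)\,\ell_k(j,i).\label{eq:R2}
\end{align}
This is a linear program with at most $K(M+1)$ schedule variables. Only the \emph{average} allowance enters (\ref{eq:R2}), because a femtocell can transfer allowance between slots by repeating symbols.

For the example of the introduction, the scheme takes three slots.
\[
\begin{array}{c|ccc}
&\text{slot 1}&\text{slot 2}&\text{slot 3}\\\hline
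A&\text{two symbols for }a_1&\text{two symbols for }a_2&\text{silent}\\
B_1&(s_1,0)&(s_2,0)&(s_3,s_1)\\
B_2&(s_1',0)&(s_2',0)&(s_3',s_2')
\end{array}
\]
User $a_1$ learns $s_1$ in slot 3 and cancels it from slot 1. User $b_1$ learns $s_1$ in slot 1 and cancels it from slot 3. Users $a_2,b_2$ do the same with $s_2'$. The macrocell obtains $4/3$ DoF and each femtocell obtains one. Unlike the antenna switching scheme of \cite{TIM}, this works even if the channels change in every slot.

\section{Results}
Proofs of the numbered statements are given in Appendix \ref{app:proofs}. We begin with the inner bound.

\begin{theorem}\label{thm:inner}
For every configuration satisfying (\ref{eq:assume}), $\mathcal R\subset\mathcal D$ and $\mathcal R\subset\mathcal C$.
\end{theorem}

\subsection{Example: Why is 4/3 Optimal?}\label{sec:43}
The converse for Jafar's example is short, and it shows the idea behind the general bound. Let $h_1,h_2$ be the rows of $H_1$, and let $g_1,g_2$ be the rows of $G_1$. With independent noises, put
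\[
Y_0=h_1X+g_1X_1+Z_0,\qquad Y_\pm=h_2X\pm g_2X_1+Z_\pm .
\]
Each of $(Y_0,Y_+)$ and $(Y_0,Y_-)$ is a statistical copy of user $a_1$. Condition on all channels, and omit terms that are $o(T\Lambda)$. Fano's inequality and the submodularity of differential entropy give
\begin{align*}
2d_1T\Lambda&\le 4T\Lambda-\hh(Y_0,Y_+|W_1)-\hh(Y_0,Y_-|W_1)\\
&\le 4T\Lambda-\hh(Y_0|W_1)-\hh(Y_0,Y_+,Y_-|W_1).
\end{align*}
Now $\hh(Y_0|W_1)\ge\hh(g_1X_1+Z_0)\ge e_1T\Lambda$, because $g_1X_1+Z_0$ is a copy of $b_1$. A unitary transformation takes $(Y_+,Y_-)$ to $(\sqrt2h_2X+Z',\sqrt2g_2X_1+Z'')$. Using the chain rule and then conditioning on $X_1$,
\[
\hh(Y_0,Y_+,Y_-|W_1)\ge \hh(\sqrt2g_2X_1+Z'')+\hh(h_1X+Z_0,\sqrt2h_2X+Z'\,|\,W_1)\ge (e_1+d_2)T\Lambda .
\]
The last step holds because the two observations are at least as good as those of $b_1$ and $a_2$, respectively. By symmetry between the users,
\[
2d_1+d_2+2e_1\le4,\qquad d_1+2d_2+2e_2\le 4 .
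\]
When $e_1=e_2=1$, these add up to $d_1+d_2\le 4/3$.

{\it Remark:} This argument uses only that the links are i.i.d.\ with a symmetric law of finite variance. It applies unchanged to block fading with any common coherence time, which is the temporal model of \cite{Elements}.

\subsection{Wireless Networks: How Much Can Interference Diversity Gain?}
\begin{theorem}\label{thm:wireless}
Assume (\ref{eq:assume}), and suppose that $m_k=m$ and $c_k=c$ for all $k$. Then $\mathcal D=\mathcal R$.
\end{theorem}
The hypothesis holds if all $N_k$ are equal and all $L_k$ are equal. It also holds if $L_k\ge N_k\ge M$ for all $k$. The $n_k$ may differ, and the femtocells need not be fully loaded.

\begin{corollary}\label{cor:sum}
Let $(N_k,L_k,n_k)=(N,L,n)$ for all $k$, with $n\le\min(L,N)$, and put $r=N-n$. If every femtocell achieves $n$ DoF, then the largest sum DoF of the macrocell is $m$ when $r\ge m$, and otherwise it is
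\[
c+\frac{K(m-c)(r-c)}{(m-c)+(K-1)(r-c)} .
\]
\end{corollary}
When $c<r<m$, this value increases from $r$ at $K=1$ toward $m$, the DoF of the macrocell with no femtocells. With the antenna numbers of Jafar's example it is $2K/(K+1)$.

The proof has two parts. The first iterates the comparison of receivers in Section \ref{sec:43}, one antenna at a time. The second, Lemma \ref{lem:schedule}, replaces an arbitrary macrocell code by a schedule that delivers the same rates and causes no more interference, as measured by any number of generic antennas.

\subsection{Wired Networks: Arbitrary Antenna Numbers}
\begin{theorem}\label{thm:wired}
For every configuration satisfying (\ref{eq:assume}), the normalized capacity region over large prime fields is $\mathcal C=\mathcal R$.
\end{theorem}
The additional ingredient is that, over $\F_p$, perturbing $U$ to $U+tV$ with a random scalar $t$ cannot reduce its entropy appreciably on average. This holds however $U$ and $V$ are correlated and however long they are.

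\subsection{What Happens When One Antenna Is Removed?}
To measure the same effect over $\C$, write $\HQ(U)=\HH(\fl U)$, where $\fl\cdot$ rounds down all real and imaginary parts. Define the \emph{Kakeya defect}
\begin{equation}\label{eq:kappa}
\kappa=\limsup_{P\to\infty}\ \sup_{D,U,V}\ \frac{\HQ(U)-\E_t\HQ(U+tV)}{D\log P}\ \in[0,1].
\end{equation}
Here $t\sim\mathcal{CN}(0,1)$, and $\HQ(U+tV)$ is computed with $t$ fixed. The supremum is over all $D\ge1$ and all finitely supported random pairs $(U,V)\in\C^D\times\C^D$ with $\|U\|^2,\|V\|^2\le DP$.

The \emph{reduced example} is Jafar's example with only one antenna at $B_2$. That is,
\[
K=M=N_1=N_2=L_1=2,\qquad L_2=n_1=n_2=1 .
\]
Let $\sigma$ be the largest value of $d_1+d_2$ in its DoF region subject to $e_1=e_2=1$. The corresponding maximum over $\mathcal R$ is $1$. Restoring the antenna cannot hurt, so $1\le\sigma\le4/3$.

\begin{theorem}\label{thm:equiv}
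Under (\ref{eq:assume}), every tuple in $\mathcal D$ satisfies (\ref{eq:R1}) and (\ref{eq:R2}) for some schedule, once $\kappa(r_k-c_k)$ is added to the right side of (\ref{eq:R2}). Moreover,
\[
1+\frac{\kappa}{2+\kappa}\ \le\ \sigma\ \le\ 1+\kappa .
\]
Consequently the following are equivalent: (i) $\sigma=1$; (ii) $\kappa=0$; (iii) $\mathcal D=\mathcal R$ for every configuration satisfying (\ref{eq:assume}).
\end{theorem}
The lower bound on $\sigma$ is a coding scheme. It turns any family of pairs $(U,V)$ with positive defect into a code that beats $\mathcal R$. The next result places these statements between two known conjectures.

\begin{theorem}\label{thm:kakeya}
The arithmetic Kakeya conjecture implies $\kappa=0$. In the other direction, for every $\nu\ge1$, every Besicovitch set in $\R^{\nu+1}$ has lower Minkowski dimension at least $\nu+1-2\nu\kappa$. In particular, $\sigma=1$ implies the Kakeya conjecture for Minkowski dimension in all dimensions.
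\end{theorem}

\section{Discussion}
In the networks covered by Theorems \ref{thm:wireless} and \ref{thm:wired}, the macrocell needs only time division and the femtocells need only repetition. Nonlinear codes and long blocks over a constant channel add nothing at first order.

The value of $\sigma$ remains undetermined. Its wired counterpart equals $1$ by Theorem \ref{thm:wired}. The close parallel between wired capacity and wireless DoF is a theme of \cite{TIM}, and for the reduced example a proof of that parallel would settle the Minkowski form of the Kakeya conjecture. We have not treated configurations that violate (\ref{eq:assume}), or femtocells heard by several macrocell users.

\appendix
\section{Kakeya Inequalities}\label{app:kakeya}
A Besicovitch set is a compact subset of $\R^{\nu+1}$ containing a unit segment in every direction. The Kakeya conjecture says that it has full dimension. The three-dimensional case is a theorem of Wang and Zahl \cite{WZ}, and a recent preprint treats dimension four \cite{K4}. We know of no published proof in higher dimensions.

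Green and Ruzsa write their inequalities in terms of $X-Y$ and $X+rY$. Substituting $U=X-Y$ and $V=Y$ gives the following forms.

\medskip\noindent{\bf Arithmetic Kakeya Conjecture} \cite[Conjecture 2]{GR}. For each $\epsilon>0$ there is a finite set $\mathcal Z\subset\mathbb Q$ such that all finitely supported real pairs $(U,V)$ satisfy $\HH(U)\le(1+\epsilon)\max_{z\in\mathcal Z}\HH(V+zU)$.

\medskip\noindent{\bf Finite Field Theorem} \cite[Theorem 1.3]{GR}. For every $D$ and every random pair $(U,V)\in\F_p^D\times\F_p^D$,
\[
\HH(U)\le\big(1+O(1/\log p)\big)\max_{z\in\F_p}\HH(V+zU),
\]
with an absolute implied constant.

\medskip
We need an averaged version. Take independent copies $(U_\beta,V_\beta)$ of $(U,V)$, indexed by $\beta\in\F_p$. Apply the theorem to $(U_\beta)_\beta$ and $(V_\beta+\beta U_\beta)_\beta$. For every $z$ the entropy on the right is $\sum_\beta\HH(V+\beta U)$. Each summand is at most $D\log p$, and $\HH(V+\beta U)=\HH(U+\beta^{-1}V)$ for $\beta\neq0$. Dividing by $p$ gives
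\begin{equation}\label{eq:ff}
\HH(U)\le \E_t\,\HH(U+tV)+O(D),\qquad t\text{ uniform on }\F_p\setminus\{0\}.
\end{equation}

\section{Entropy Profiles and Schedules}\label{app:profiles}
This appendix applies to both wireless and wired networks. Over $\F_p$, the map $\fl\cdot$ is the identity and there are no rounding errors.

\subsection{Conventions}
We use three standard facts over $\C$.
\begin{enumerate}
\item[(Q1)] If $U\in\C^D$, then $\HQ(U)\le D\log(1+\E\|U\|^2/D)+O(D)$. Translating $U$ by a constant changes $\HQ(U)$ by $O(D)$.
\item[(Q2)] If $U$ has $T$ columns and $B$ is a fixed matrix, then $\HH(\fl{BU}\,|\,\fl U)=O(T\log(2+\|B\|))$. Indeed, $\fl{BU}-\fl{B\fl U}$ has entries of size $O(1+\|B\|)$.
\item[(Q3)] If $Z$ is independent Gaussian noise of fixed variance, then $\II(U;U+Z\,|\,\fl U)=O(D)$ and $\HH(\fl U\,|\,U+Z)=O(D)$. Hence $\II(U;U+Z)$ and $\hh(U+Z)$ both equal $\HQ(U)+O(D)$.
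\end{enumerate}
By (Q3), Fano's inequality for a noisy observation also holds for the rounded noiseless observation, up to $O(T)$.

Fix a sequence of codes with vanishing error. Its normalized rates are bounded, by Fano's inequality. Pass to a subsequence along which these rates, and the finitely many averages used below, converge. Let $d_k,e_k$ denote the limiting rates. It suffices to prove the outer bounds for this tuple.

Every random matrix $B$ below is independent of the messages and satisfies $\E\log(2+\|B\|)<\infty$. Entropies are computed with the matrices fixed, divided by $T\Lambda$, and then averaged. By (Q1) the normalized entropies are $O(\log(2+\|B\|))$. Dominated convergence therefore gives the following rule. A linear inequality between them that holds for almost every realization with error $o(T\Lambda)$ holds exactly for the limiting averages, even if the error depends on the realization.

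\subsection{Replacing a Code by a Schedule}
Let $H^{(s)}$ and $G^{(s)}$ be generic matrices with $s$ rows. For $S\subset[K]$ define the profiles
\[
\phi_S(s)=\lim\frac{\E\,\HQ\big(H^{(s)}X\,\big|\,(W_j)_{j\notin S}\big)}{T\Lambda},\qquad
\chi_k(s)=\lim\frac{\E\,\HQ(G^{(s)}X_k)}{T\Lambda}.
\]
Abbreviate $\phi=\phi_{[K]}$ and $\phi_{-k}=\phi_{[K]\setminus\{k\}}$.

The rows are exchangeable, so $\phi_S$ is concave in $s$. It vanishes at $s=0$ and is constant for $s\ge M$. The messages are independent and determine $X$, so $\phi_S(s)$ is submodular in $S$ and $\phi_\emptyset=0$. We also have
\begin{equation}\label{eq:basic}
\phi(1)\le1,\qquad \phi_{\{k\}}\le d_k,\qquad \phi(s)-\phi_{-k}(s)\ge d_k\ \ (s\ge m_k),\qquad e_k\le\chi_k(n_k)\le n_k .
\end{equation}
The third relation is Fano's inequality at $a_k$ with $X_k$ revealed, together with $\phi_S(N_k)=\phi_S(m_k)$. The lower bound in the fourth is Fano's inequality at $b_k$.

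The next lemma is a version of the greedy algorithm for polymatroids in which the coordinates are concave functions. Its use of a least concave majorant is borrowed from the reduced-function proof of the Riesz decomposition property in potential theory.

\begin{lemma}\label{lem:schedule}
Let $\phi_S:\{0,\dots,M\}\to\R$, $S\subset[K]$, be concave in $s$ and submodular in $S$, with $\phi_\emptyset=0$. Then there are concave functions $\psi_1,\dots,\psi_K$ such that $\sum_{j\in S}\psi_j\le\phi_S$ for all $S$, with equality for $S=[K]$.
\end{lemma}
\pf We use induction on $K$, the case $K=1$ being trivial. Put $w=\phi_{[K]}-\phi_{[K-1]}$, and let $\psi_K$ be the least concave majorant of $w$. Submodularity gives $\phi_{S\cup\{K\}}-\phi_S\ge w$ for all $S\subset[K-1]$. In particular $\phi_{\{K\}}$ is a concave majorant of $w$, so $\psi_K\le\phi_{\{K\}}$. Define
\[
\phi'_S=\min\{\phi_S,\ \phi_{S\cup\{K\}}-\psi_K\},\qquad S\subset[K-1].
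\]
Then $\phi'_\emptyset=0$ and $\phi'_{[K-1]}=\phi_{[K]}-\psi_K$. The family $\phi'_S$ is submodular, since it arises from a submodular function by subtracting a modular one and minimizing over the membership of $K$.

We check concavity at an interior point $s$. If $\psi_K(s)=w(s)$, then the minimum at $s$ is attained by $\phi_S$. Hence
\[
2\phi'_S(s)=2\phi_S(s)\ge\phi_S(s-1)+\phi_S(s+1)\ge\phi'_S(s-1)+\phi'_S(s+1).
\]
If $\psi_K(s)>w(s)$, then minimality forces $\psi_K$ to be affine on $\{s-1,s,s+1\}$. Both functions in the minimum are then concave on these three points, and so is their minimum.

Apply the induction hypothesis to $\phi'$. The inequality $\sum_{j\in S}\psi_j\le\phi'_S$ gives the required bounds for both $S$ and $S\cup\{K\}$, and equality for $[K-1]$ gives equality for $[K]$. \QED

\medskip
Apply the lemma to the profiles of the code, and extend each $\psi_k$ as a constant beyond $M$. We obtain
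\begin{equation}\label{eq:psi}
\sum_j\psi_j=\phi,\qquad \sum_{j\ne k}\psi_j\le\phi_{-k},\qquad \phi-\phi_{-k}\le\psi_k\le\phi_{\{k\}} .
\end{equation}
By (\ref{eq:basic}), $\psi_k(0)=0$, $\psi_k\le d_k$, and $\psi_k(s)=d_k$ for $s\ge m_k$. Thus the extended $\psi_k$ is nondecreasing and concave, and
\begin{equation}\label{eq:rep}
\psi_k(s)=\sum_{i=1}^{m_k}u(k,i)\min(i,s),\qquad u(k,i)=2\psi_k(i)-\psi_k(i-1)-\psi_k(i+1)\ge0 .
\end{equation}
The total weight is $\sum_k\psi_k(1)=\phi(1)\le1$. Assigning the remaining time to $i=0$ gives a schedule that satisfies (\ref{eq:R1}).

The allowances can be rewritten as
\[
\ell_k(j,i)=N_k-c_k+\min(i,c_k)-\begin{cases}i,&j=k,\\ \min(i,r_k),&j\neq k.\end{cases}
\]
So for any schedule, with $\psi_j$ as in (\ref{eq:rep}), condition (\ref{eq:R2}) is the same as
\begin{equation}\label{eq:target}
\psi_k(m_k)+e_k\le N_k-c_k+\sum_j\psi_j(c_k)-\sum_{j\ne k}\psi_j(r_k).
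\end{equation}
If $r_k\ge m_k$, then every allowance of femtocell $k$ is at least $n_k$, and (\ref{eq:R2}) is automatic. It remains to consider users with $r_k<m_k$.

\subsection{Test Channels}\label{app:test}
Fix such a user $k$, and drop the subscript from $N,L,n,m,c,r,\chi$. Note that $N=r+n<M+L$. Let $\Xi$ be $X$ stacked on $X_k$. For a random matrix $B$ with $M+L$ columns, put
\[
\rho(B)=\lim\frac{\E\,\HQ(B\Xi\,|\,W_k)}{T\Lambda}.
\]
The first $M$ columns of $B$ are its \emph{macro part}, and the others are its \emph{femto part}. With $h,g$ independent and generic, we call $(h,0)$ a macro row, $(0,g)$ a femto row and $(h,g)$ a mixed row. Different rows are independent unless stated otherwise.

Suppose the row space of $B=[H\ G]$ contains the rows of $[0\ G_0]$. By (Q2), we may adjoin these rows at a cost of $O(T)$. Apply the chain rule, and condition the second term on $X_k$, which is independent of $(X,W_k)$. This gives
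\begin{equation}\label{eq:ind1}
\HQ(B\Xi|W_k)\ge\HQ(G_0X_k)+\HQ(HX|W_k)-O(T).
\end{equation}
In the same way, if the row space contains the rows of $[H_0\ 0]$, then
\begin{equation}\label{eq:ind2}
\HQ(B\Xi|W_k)\ge\HQ(H_0X|W_k)+\HQ(GX_k)-O(T).
\end{equation}

We use two test channels, each with $N$ rows.
\begin{enumerate}
\item[(I)] In the wireless case: $c$ macro rows, $N-m$ femto rows and $m-c$ mixed rows.
\item[(II)] In either case: $c$ macro rows, $n$ mixed rows, and the $r-c$ rows of $[H'\ \ tG']$. Here $H',G'$ are generic, and the independent scalar $t$ is distributed as in (\ref{eq:kappa}) or (\ref{eq:ff}).
\end{enumerate}

\begin{lemma}\label{lem:test}
Each test channel $B$ satisfies $d_k+\rho(B)\le N-c+\phi(c)$.
\end{lemma}
\pf Let $\Gamma$ be an independent generic $N\times N$ matrix. We first show that the average error probability of $a_k$ still vanishes when its channel $[H_k\ G_k]$ is distributed as $\Gamma B$.

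In the wireless case it suffices to show that $\Gamma B$ has a density, since the Gaussian density is everywhere positive. For almost every $N\times(M+L)$ matrix $[H\ G]$, the left kernels of $G$ and $H$ have dimensions $c$ and $N-m$. They intersect trivially, because $N<M+L$. Invertible row operations therefore bring $[H\ G]$ to the zero pattern of either test channel. Thus the polynomial map $(\Gamma,B)\mapsto\Gamma B$, with $B$ ranging over that zero pattern, has an image of full measure. By Sard's theorem its differential is surjective somewhere, and hence outside a proper algebraic subset. Preimages of null sets are therefore null. The free entries of $(\Gamma,B)$ have a joint density, so $\Gamma B$ has one too.

In the wired case, with probability $1-O(1/p)$, the matrix $\Gamma$ is invertible and the femto part of $B$ has rank $N-c=\min(N,L)$. Given this event, the femto part of $\Gamma B$ is uniform among matrices of full rank, and the macro part is uniform and independent of it. So $\Gamma B$ is within $O(1/p)$ of uniform in total variation.

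Fano's inequality and (Q2) now give $\E\,\HH(W_k\,|\,\fl{B\Xi})=o(T\Lambda)$. Hence $d_k+\rho(B)=\lim\E\,\HQ(B\Xi)/(T\Lambda)$. The $c$ macro rows contribute $\phi(c)$ to this limit, and each other row adds at most $1$. \QED

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:inner}}
By closure, it suffices to treat a rational schedule, realized over $T$ slots. In a slot of type $(j,i)$, $A$ sends $i$ new symbols for $a_j$, one per antenna. Fix $k$, and let $\ell(\tau)$ be the allowance of $B_k$ in slot $\tau$. Put
\[
J=\min\Big\{\sum_\tau(n_k-\ell(\tau))^+,\ \sum_\tau(\ell(\tau)-n_k)^+\Big\}.
\]
In slot $\tau$, $B_k$ sends $\min(n_k,\ell(\tau))$ ordinary symbols. It also sends $J$ \emph{marked} symbols, each twice. First copies go in slots with $\ell(\tau)<n_k$, at most $n_k-\ell(\tau)$ per slot. Second copies go in slots with $\ell(\tau)>n_k$, at most $\ell(\tau)-n_k$ per slot. The order of the slots is immaterial. Each symbol in a slot has its own antenna, and at most $L_k$ antennas are needed.

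A slot containing first copies carries at most $n_k$ symbols of $B_k$, so $b_k$ decodes all marked symbols. After it cancels the second copies, every slot has at most $n_k$ symbols, and $b_k$ decodes everything. The number of symbols delivered is
\[
\sum_\tau\min(n_k,\ell(\tau))+J=\min\Big\{n_kT,\ \sum_\tau\ell(\tau)\Big\}.
\]
In a slot containing second copies, $\ell(\tau)>n_k$ implies $\ell(\tau)\le N_k-i$. So $a_k$ hears at most $N_k$ symbols there, and it too decodes all marked symbols. After cancelling them, it hears at most $i+\ell(\tau)\le N_k$ symbols in each of its own slots, and it decodes these.

Each decoding step requires only that a channel submatrix with no more columns than rows have full column rank. This holds almost surely over $\C$, and with probability $1-O(1/p)$ over $\F_p$. Over $\C$, use square constellations with about $P^{1-\epsilon}$ points. The zero-forcing error then vanishes for almost every channel, and hence on average. Finally let $\epsilon\to0$. \QED

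\subsection{Proof of Theorem \ref{thm:wireless}}
Fix a user with $r<m$, in the notation of Appendix \ref{app:test}. Put $q=m-r$, so that $1\le q\le m-c$ and $(N-m)+q=n$. Let $B^{(s)}$ consist of $c$ macro rows, $N-m$ femto rows and $s$ mixed rows, and put $f(s)=\rho(B^{(s)})$. The femto part of $B^{(q)}$ has $n$ generic rows, so (\ref{eq:ind2}) gives
\begin{equation}\label{eq:base}
f(q)\ge\phi_{-k}(c)+\chi(n).
\end{equation}

Adjoin to $B^{(s)}$ the $q+1$ rows $(h,g_0),\dots,(h,g_q)$, with one common $h$ and independent $g_i$. Adjoining any one of them gives a copy of $B^{(s+1)}$. By subadditivity of conditional entropy, $\rho$ of the enlarged matrix is at most $f(s)+(q+1)(f(s+1)-f(s))$.

The row space of the enlarged matrix contains the $N-m$ femto rows and the $q$ rows $(0,g_i-g_0)$. A fixed invertible transformation turns these into $n$ independent femto rows. The macro part has $c+s+1$ independent generic rows. So (\ref{eq:ind1}) gives
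\begin{equation}\label{eq:rec}
(q+1)f(s+1)-qf(s)\ge\chi(n)+\phi_{-k}(c+s+1).
\end{equation}

Let $\lambda=(\phi_{-k}(m)-\phi_{-k}(c))/(m-c)$ and $\bar f(s)=f(s)-\chi(n)-\phi_{-k}(c)$. By concavity of $\phi_{-k}$, (\ref{eq:rec}) implies
\[
(q+1)\bar f(s+1)\ge q\bar f(s)+(s+1)\lambda\qquad (s+1\le m-c).
\]
Since $q(s-q)+s+1=(q+1)(s+1-q)$, induction from (\ref{eq:base}) shows that $\bar f(s)\ge(s-q)\lambda$ for $q\le s\le m-c$. At $s=m-c$ the matrix $B^{(s)}$ is test channel (I), and $s-q=r-c$. Lemma \ref{lem:test} and (\ref{eq:basic}) now yield
\begin{equation}\label{eq:chord}
d_k+e_k\le N_k-c+\phi(c)-(1-\theta_k)\phi_{-k}(c)-\theta_k\phi_{-k}(m),\qquad \theta_k=\frac{r_k-c}{m-c}\in[0,1).
\end{equation}

Now we use that $c$ and $m$ are common to all users. Replace each $\psi_j$ in (\ref{eq:psi}) by its chord on $[c,m]$, and call the result $\tilde\psi_j$. It is concave, it is at most $\psi_j$, and it agrees with $\psi_j$ outside $(c,m)$. By (\ref{eq:rep}), the $\tilde\psi_j$ again define a schedule satisfying (\ref{eq:R1}). For each user with $r_k<m$,
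\[
\sum_j\tilde\psi_j(c)=\phi(c),\qquad \sum_{j\ne k}\tilde\psi_j(r_k)\le(1-\theta_k)\phi_{-k}(c)+\theta_k\phi_{-k}(m).
\]
So (\ref{eq:chord}) implies (\ref{eq:target}) for this schedule. Thus $\mathcal D\subset\mathcal R$, and Theorem \ref{thm:inner} gives equality. \QED

\subsection{Proof of Corollary \ref{cor:sum}}
No schedule has a macrocell sum above $m$. If $r\ge m$, then (\ref{eq:R2}) is automatic and $m$ is attained.

Otherwise put $x_k=\psi_k(m)-\psi_k(c)$ and $\theta=(r-c)/(m-c)$. Concavity gives $\psi_j(r)-\psi_j(c)\ge\theta x_j$. So (\ref{eq:target}) with $e_k=n$ implies $x_k+\theta\sum_{j\ne k}x_j\le r-c$. Sum over $k$ and use $\sum_j\psi_j(c)\le c$ to obtain
\[
\sum_kd_k\le c+\frac{K(r-c)}{1+(K-1)\theta},
\]
which is the stated value. To attain it, take $u(k,m)=(r-c)/\big((m-c)+(K-1)(r-c)\big)$ for every $k$, and spend the remaining time on slots of type $(1,c)$. \QED

\subsection{Proof of Theorem \ref{thm:wired} and of the Outer Bounds in Theorem \ref{thm:equiv}}
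Let $\kappa'=\kappa$ in the wireless case and $\kappa'=0$ in the wired case. Fix a user with $r<m$. Write $B(t)$ for test channel (II), and $B(0)$ for the same matrix with $t$ replaced by $0$. The latter has $r$ macro rows and $n$ mixed rows, so (\ref{eq:ind2}) gives
\[
\rho(B(0))\ge\phi_{-k}(r)+\chi(n).
\]

We claim that $\rho(B(t))\ge\rho(B(0))-\kappa'(r-c)$. This is trivial if $r=c$. Otherwise, fix all the matrices but not $t$. Condition on $W_k$ and on the rounded outputs of the $c+n$ rows that do not involve $t$. The other outputs are $U+tV$, where $U=H'X$ and $V=G'X_k$ have $D=(r-c)T$ coordinates. The conditional law of $(U,V)$ is finitely supported and does not depend on $t$.

In the wired case apply (\ref{eq:ff}) to this law. In the wireless case apply (\ref{eq:kappa}) at power $P\max(1,\|H'\|^2,\|G'\|^2)$. In both cases the average entropy lost in passing from $U$ to $U+tV$ is at most $(\kappa'+o(1))D\Lambda$, uniformly in the conditioning. Averaging proves the claim.

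Lemma \ref{lem:test} now gives
\[
d_k+e_k\le N_k-c_k+\phi(c_k)-\phi_{-k}(r_k)+\kappa'(r_k-c_k).
\]
By (\ref{eq:psi}), this implies (\ref{eq:target}) with slack $\kappa'(r_k-c_k)$. We obtain the first assertion of Theorem \ref{thm:equiv} and, with Theorem \ref{thm:inner}, we obtain Theorem \ref{thm:wired}.

In the reduced example, $(c_1,r_1)=(0,1)$ and $(c_2,r_2)=(1,1)$. With $e_1=e_2=1$, the two inequalities become
\[
\psi_1(2)+\psi_2(1)\le1+\kappa,\qquad \psi_2(2)\le\psi_2(1).
\]
Therefore $\sigma\le1+\kappa$. \QED

\subsection{Proof of the Inner Bound in Theorem \ref{thm:equiv}}
Definition (\ref{eq:kappa}) gives a loss of entropy only on average over $t$, while a code must work for nearly all channels. Time sharing spreads the loss evenly.

\begin{lemma}\label{lem:spread}
There are $\mu\in[\kappa,1]$ and, along a sequence $P\to\infty$, dimensions $D$ and random triples $(\beta,U,\tilde V)$ with the following properties. The variable $\beta$ is independent of $U$. Given $\beta$, the pair $(U,\tilde V)\in\C^D\times\C^D$ is finitely supported, with energy at most $DP^{1+o(1)}$. For every fixed $z\in\C$,
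\[
\HQ(U)=(\mu+o(1))D\log P,\qquad \HQ(\tilde V+zU\,|\,\beta)\le(\mu-\kappa+o(1))D\log P .
\]
\end{lemma}
\pf Choose pairs $(U,V)$ approaching the value (\ref{eq:kappa}), such that $\HQ(U)/(D\log P)$ has a limit $\mu$. Put $w(z)=\HQ(V+zU)/(D\log P)$. By (Q2), scaling by $t\neq0$ changes $\HQ$ by $O(D(1+|\log|t||))$. Hence $\E\,w(1/t)\to\mu-\kappa$ for $t\sim\mathcal{CN}(0,1)$.

Let $\beta$ be independent of $(U,V)$, with the law of $1/t$ conditioned on $|1/t|\le\log P$. Put $\tilde V=(V+\beta U)\log P$. Then
\[
\frac{\HQ(\tilde V+zU\,|\,\beta)}{D\log P}=\E\,w\Big(\beta+\frac z{\log P}\Big)+o(1).
\]
For large $P$, (Q1) gives $w\le2$ on the support of $\beta+z/\log P$. Translation is continuous in $L^1$, so the law of $\beta+z/\log P$ converges to that of $1/t$ in total variation. The right side is therefore at most $\E\min\{w(1/t),2\}+o(1)\le\mu-\kappa+o(1)$. \QED

\medskip
If $\kappa=0$, then $\sigma\ge1$ follows from Theorem \ref{thm:inner} with $u(2,1)=1$. So let $0<\epsilon<\kappa$. The scheme has two phases. Phase 1 consists of $J$ frames, each made of two blocks of $D$ channel uses. Phase 2 has $\lceil\kappa JD\rceil$ channel uses. Message sizes are given in units of $JD\log P$.

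Throughout, $B_2$ sends one stream to $b_2$. User $a_2$ projects it out and is left with a single-antenna channel from $A$.

\medskip\noindent{\bf Phase 1.} Base station $A$ sends one stream to $a_2$. It uses its first antenna in the first block of each frame, and its second antenna in the second block.

Let $(x_1,x_2)$ be the inputs of the two antennas of $B_1$. In block $i$, user $a_1$ projects out column $i$ of $H_1$ and rescales, obtaining $x_1+t_ix_2$ plus noise. Almost surely $t=t_1-t_2\ne0$. After rescaling, user $b_1$ sees $x_1+t_0x_2$ plus noise, with the same $t_0$ in both blocks. The noise variances depend on the channel but not on $P$.

In each frame, $B_1$ sends
\[
(x_1,x_2)=(S+U+Q,\ \tilde V)\ \text{ in block 1},\qquad (x_1,x_2)=(S,\ \tilde V)\ \text{ in block 2}.
\]
The symbols come from three random codebooks. They are drawn independently of one another and across frames, given an i.i.d.\ time-sharing sequence $\beta$ that is known to all nodes.
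\begin{enumerate}
\item The codebook for $Q\sim\mathcal{CN}(0,PI_D)$ carries messages $w_0,w_1$ of sizes $\kappa-\epsilon$ and $(1-\mu-\epsilon)^+$.
\item The codebook for $(U,\tilde V)$, distributed as in Lemma \ref{lem:spread}, carries $w_2$ of size $\mu-\epsilon$.
\item The codebook for $S\sim\mathcal{CN}(0,PI_D)$ carries $w_3$ of size $1-\epsilon$.
\end{enumerate}
Subtracting block 2 from block 1 leaves
\[
Q+U+\text{noise}\ \text{ at }b_1,\qquad Q+U+t\tilde V+\text{noise}\ \text{ at }a_1 .
\]

\medskip\noindent{\bf Phase 2.} Base station $B_1$ sends $w_0$ from one antenna, and $A$ sends two streams to $a_1$.

\medskip\noindent{\bf Decoding.} For $I\in\C^D$ independent of $Q$, the bound $\hh(Q+I+Z)\ge\hh(Q)$ and (Q3) give
\begin{equation}\label{eq:tin}
\II(Q;Q+I+Z)\ge D\log P-\HQ(I)-O(D).
\end{equation}

User $b_1$ first decodes $w_0$ from Phase 2. It then decodes $w_1$ from the difference, treating $U$ as noise, for which (\ref{eq:tin}) allows size $1-\mu-o(1)$. It subtracts $Q$ and decodes $w_2$ from $U$ plus noise, for which (Q3) allows size $\mu-o(1)$. Now it knows $\tilde V$, and it decodes $w_3$ from block 2.

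User $a_1$ treats $U+t\tilde V=t(\tilde V+U/t)$ as noise. By Lemma \ref{lem:spread} with $z=1/t$, and (\ref{eq:tin}) conditioned on $\beta$, it can decode $Q$ up to size $1-\mu+\kappa-o(1)$. This exceeds the size of $(w_0,w_1)$. So $a_1$ learns $w_0$, cancels $B_1$ from Phase 2, and is left with an interference-free $2\times2$ channel.

For almost every channel, each decoded message of positive size has rate strictly below the relevant mutual information once $P$ is large. The probability of the other channels therefore tends to zero with $P$. For fixed $P$ and each good channel, the ensemble error vanishes as $J\to\infty$. Dominated convergence, followed by averaging over the ensemble, gives deterministic codes with vanishing average error. Their power is $P^{1+o(1)}$, and the vanishing fraction of Gaussian codewords with excessive energy can be replaced by zero.

Let $\epsilon\to0$. The total duration is $(2+\kappa)JD$. User $b_1$ receives $\kappa+(1-\mu)+\mu+1=2+\kappa$ units, and $b_2$ receives the same. User $a_2$ receives $2$ units and $a_1$ receives $2\kappa$. Thus $e_1=e_2=1$ and
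\[
\sigma\ge\frac{2+2\kappa}{2+\kappa}=1+\frac{\kappa}{2+\kappa}.
\]
This gives (i)$\Rightarrow$(ii). The outer bound gives (ii)$\Rightarrow$(iii), and evaluating $\mathcal R$ in the reduced example gives (iii)$\Rightarrow$(i). \QED

\subsection{Proof of Theorem \ref{thm:kakeya}}
Assume the arithmetic Kakeya conjecture, and fix $\epsilon$ and its set $\mathcal Z$. Every finite-dimensional rational vector space embeds in $\R$, so the inequality also holds for vectors of Gaussian integers.

In Lemma \ref{lem:spread}, fix $P$ and sample $\beta_1,\dots,\beta_J$ independently. Apply the inequality to the concatenation of independent copies of $(\fl U,\fl{\tilde V})$ with these values of $\beta$. Divide by $J$ and let $J\to\infty$. The law of large numbers gives
\[
\HQ(U)\le(1+\epsilon)\max_{z\in\mathcal Z}\HH(\fl{\tilde V}+z\fl U\,|\,\beta).
\]
For rational $z$, each coordinate of $\fl{\tilde V}+z\fl U$ lies in a fixed lattice, within bounded distance of the same coordinate of $\tilde V+zU$. So the entropy on the right is at most $\HQ(\tilde V+zU|\beta)+O(D)$. Letting $P\to\infty$ gives $\mu\le(1+\epsilon)(\mu-\kappa)$, and hence $\kappa\le\epsilon$. Thus $\kappa=0$.

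For the other direction, let $E\subset\R^{\nu+1}$ be a Besicovitch set of lower Minkowski dimension $\nu+1-\Delta$. Choose $\delta\to0$ along which $E$ meets at most $\delta^{-(\nu+1-\Delta)-o(1)}$ cubes of the $\delta$-grid.

For each $v\in\delta\mathbb Z^\nu\cap[0,1)^\nu$, the set $E$ contains a segment in direction $(1,v)$ whose first coordinate covers an interval of length at least $(\nu+1)^{-1/2}$. Since $E$ is bounded, each such interval contains a member of a fixed finite family of intervals. By pigeonholing and passing to a subsequence, one member serves a constant fraction of the directions. Map it to $[-1,1]$ by an affine change of the first coordinate. We obtain a bounded, $\Omega(\delta)$-separated set of $\Omega(\delta^{-\nu})$ slopes $v$, and bounded points $x(v)\in\R^\nu$, such that
\[
(z,\ x(v)+zv)\in E\qquad\text{for all }|z|\le1 .
\]
The number of values of $\fl{(x(v)+zv)/\delta}$, integrated over $|z|\le1$, is at most $\delta^{-(\nu-\Delta)-o(1)}$. By Markov's inequality, a bound of the same form holds for each $z\in[-1,1]$ outside an exceptional set of measure $o(1)$.

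Let $v$ be uniform on these slopes, and let $y$ be independent and uniform on $\delta\mathbb Z^\nu\cap[0,1)^\nu$. Fix $0<\alpha<1$, and put
\[
U=(\alpha v+\mathrm iy)/\delta,\qquad V=x(v)/\delta,\qquad D=\nu,\qquad P=\Theta(\delta^{-2}).
\]
Then $\HQ(U)$ and $D\log P$ both equal $2\nu\log(1/\delta)+O(1)$. The real and imaginary parts of $U+tV$ each have rounded entropy at most $\nu\log(1/\delta)+O(\log(2+|t|))$. Moreover,
\[
\mathrm{Re}(U+tV)=\mathrm{Re}(t)\,\frac{x(v)+zv}{\delta},\qquad z=\frac{\alpha}{\mathrm{Re}(t)} .
\]
So the bound for the real part improves by $(\Delta-o(1))\log(1/\delta)$ whenever $z\in[-1,1]$ is not exceptional. Since $z$ has a density, the probability of this event tends to $\Pr(|\mathrm{Re}\,t|\ge\alpha)$. Therefore
\[
\kappa\ge\Pr(|\mathrm{Re}\,t|\ge\alpha)\,\frac{\Delta}{2\nu}.
\]
Letting $\alpha\to0$ gives $\Delta\le2\nu\kappa$. The last assertion of the theorem follows from Theorem \ref{thm:equiv}. \QED

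\end{document}
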